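\documentclass[10pt,oneside]{article}
\usepackage{times,geometry,amsmath,amssymb,amsthm,enumitem,hyperref}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{\bf Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\n}{\mathcal N}
\newcommand{\ep}{\varepsilon}
\newcommand{\al}{\alpha}
\newcommand{\be}{\beta}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Span}{Span}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\title{Recombination for Compositions:\\ Optimal Sparse Approximation of Products of Flows}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\emph{Recombination} shortens a long positively weighted sum while preserving
finitely many measurements of it. We prove the corresponding theorem for
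\emph{compositions}. From a composition of arbitrarily many flows of $C^2$ vector
fields we retain $n$ flows, in their original order, and give them non-negative
durations with the original total. Once $n$ exceeds a fixed multiple of the number of
measurements, these can be matched with error $O(\min\{n^{-1},Dn^{-2}\})$, where $D$
is the dimension of the state. With a third derivative, the durations can be found in
polynomially many steps. We also determine how rates of approximation pass from sums
to compositions. A width condition that gives the rate $n^{-\al}$ for sums gives
$n^{-\al}$ for compositions when $\al\le1$, and $n^{-(2-1/\al)}$ when $\al\ge1$. All
of these bounds are optimal up to constants. In particular, controls with $n$
constant pieces approximate the reachable set of any $C^2$ control system to order
$n^{-2}$, with no assumption on its Lie brackets or on the shape of its control set.
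\end{abstract}

{\small\tableofcontents}

\section{Introduction}\label{intro}
The subject of this paper is the sparse approximation of maps that are built by
composing a large number of simple maps. Examples include residual networks and
neural differential equations \cite{BEL18,CRBD18}, product formulae in quantum
simulation \cite{Cam19}, trajectories of control systems, and signatures of streams.
The cost of evaluating such a map is proportional to the number of its factors, so
one would like to know how many factors are really needed.

For \emph{sums} the basic tool is recombination \cite{LL12,Tch15}, an algorithmic form
of Carath\'eodory's theorem. It replaces a positively weighted sum by $\Lambda+1$ of
its terms, and preserves both the total weight and $\Lambda$ prescribed linear
measurements. It is the basis of convex kernel quadrature \cite{HLO21}. Lyons and
McLeod turned it into a general method for pruning models: their \emph{Greedy
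Recombination Interpolation Method} (GRIM) alternates recombination with a greedy
choice of the measurements \cite{LM22,LM24}. The approximate theory for sums is also
well developed, through random sampling \cite{Pis81}, discrepancy \cite{RR22,RR26} and
positive quadrature \cite{NSU26}. Applied to a network, these methods thin the sum
inside each layer and leave the number of layers unchanged. The same is true of the
compression theorem of \cite{WWZ26}.

Much less is known for compositions. Sampling $n$ factors at random gives an error of
order $n^{-1/2}$ for a single sample \cite{CHKT21,EMW22}. Cutting the composition into
short windows and treating each window as a sum gives an error of order $n^{-1}$, with
a constant that grows with the dimension. This is the mechanism behind the chattering
lemma of control theory and behind sum-up rounding \cite{SBD12}. Second order accuracy
is known under structural assumptions: for linear systems \cite{Vel92}, under
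commutativity or convexity conditions \cite{Vel97}, for switched linear systems
\cite{PV09}, and for two non-commuting controlled fields \cite{KV10}; see \cite{Vel10}
for a discussion. Those works use a prescribed time mesh, whereas we choose the
durations. For general nonlinear systems we know of no earlier bound better than first
order, even when the durations are free.

We consider a composition of the flows of $\n$ vector fields, each run for a positive
time. The fields are bounded in $C^2$ and are otherwise unrelated, and $\n$ may be
arbitrarily large. We allow only the operations that recombination allows. Factors may
be deleted and the survivors re-weighted, but the weights must stay non-negative and
keep their total. Factors may not be merged, repeated or re-ordered. Our results are
as follows.
\begin{itemize}
\item If $n\ge8(\Lambda+1)$, then $n$ factors reproduce any $\Lambda$ measurements
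with error $O(\min\{n^{-1},Dn^{-2}\})$, where $D$ is the dimension of the state
(Theorem \ref{thmA}). Accuracy $\ep$ therefore costs
$O(\Lambda+\min\{1/\ep,\sqrt{D/\ep}\})$ factors, in place of the $O(D/\ep)$ used by
the window method.
\item Suppose the linearised problem satisfies a width condition that gives the mean
square rate $n^{-\al}$ for sums. Then the composition can be approximated at the rate
$n^{-\al}$ if $\al\le1$, and at the rate $n^{-(2-1/\al)}$ if $\al\ge1$, in any
dimension (Theorem \ref{thmB}).
\item Neither result can be improved by more than a constant, even with arbitrary real
weights (Theorem \ref{thmC}).
\end{itemize}
Thus compositions can be thinned as efficiently as sums down to the error $1/n$, and
the cost of non-commutativity below that level is determined exactly.

Ordinary recombination moves the weights along a kernel direction until one of them
vanishes. For a composition, such a move disturbs the measurements at second order.
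Our key estimate (Lemma \ref{flat}) says that any $k$ factors admit a kernel direction
whose curvature is at most of order $D/k$. A very weak concave penalty then suffices
to push nearly all the weights to zero, and it introduces only a very small error.

Several ingredients are classical. Concave penalties that force variables to their
bounds go back to \cite{Rag69}, and a non-convex variational principle is used to
sparsify sums in \cite{Fri26}. The triangular form of the second variation, and the
link between its index and monotone families of matrices, are central to geometric
control theory \cite{AG90,Agr19}. Lemma \ref{weak} is a form of Matsaev's weak type
inequality \cite{GK70}. Lemma \ref{riccati} uses the Riccati factorisation of filtering
theory \cite{Kai69}, and is in the spirit of Krein's eigenvalue estimates for strings
\cite{GK70}. What we add is the dimension-sharp estimate of Lemma \ref{flat} and its
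use for sparse approximation.

The results have limitations. The constants are large and grow exponentially with the
total weight. Only the output of the composition is matched, and its intermediate
states may change. Two derivatives are needed, so ReLU layers are excluded. We report
no numerical experiments.

Section \ref{framework} sets up the problem, and Section \ref{thinning} reduces it to a
question about curvature. Section \ref{algorithm} gives the resulting recombination
step and places it inside GRIM, and Section \ref{cost} bounds its cost. The main
theorems are stated and proved in Section \ref{analysis}. Section \ref{examples} applies
them to control systems, signatures and residual networks.

\section{Mathematical Framework \& Motivation}\label{framework}
Let $\Omega\subset\R^d$ be a non-empty compact set of \emph{inputs}, and let
$X:=C^0(\Omega;\R^d)$ with $\|f\|_X:=\max_\Omega|f|$. Throughout, $|\cdot|$ is the
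Euclidean norm and derivatives are measured in operator norm. Put
$D:=\dim X=d\cdot\#(\Omega)$, which may be infinite. Let $Z$ be the space of $C^2$
maps $V:\R^d\to\R^d$ for which
\[
\|V\|_Z:=\max\Big\{\max_\Omega|V|,\ \sup_{\R^d}\|\nabla V\|,\
\sup_{\R^d}\|\nabla^2V\|\Big\}<\infty ,
\]
and write $e^{tV}$ for the flow of $V$ at time $t$.

The following assumptions are in force for the rest of the paper. We are given vector
fields $V_1,\dots,V_\n$ with $\|V_i\|_Z\le1$, and weights $a_1,\dots,a_\n>0$ with sum
$T$. As in \cite{LM22}, general norms and signs can be absorbed by rescaling each pair
$(a_i,V_i)$. For $b\in\R^\n$ define
\begin{equation}\label{Phi}
\Phi_b:=e^{b_\n V_\n}\circ\cdots\circ e^{b_1V_1},
\qquad\text{and let}\qquad
\Delta:=\Big\{b\in[0,\infty)^\n:\sum_ib_i=T\Big\}.
\end{equation}
The map $b\mapsto\Phi_b\in X$ is of class $C^2$. We write $\partial_i$ for the
derivative with respect to $b_i$, and $\partial_\be:=\sum_i\be_i\partial_i$. An
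\emph{$n$-thinning} of $a$ is a point $b\in\Delta$ that has at most $n$ non-zero entries
and satisfies $b_i\le\max\{a_i,2T/n\}$ for every $i$. The \emph{data} is a subset
$\Sigma$ of the closed unit ball of $X^\ast$. The problem is to find an $n$-thinning for
which $|\sigma(\Phi_b-\Phi_a)|$ is small for every $\sigma\in\Sigma$.

Sums are a special case. If $V_i(x,y)=(0,f_i(x))$, then
$\Phi_b(x,0)=(x,\sum_ib_if_i(x))$, and recombination solves the problem exactly. In
general the flows do not commute, and $\Phi_b$ is not linear in $b$.

It is instructive to see why the window method stops at first order. On a window of
total weight $h$, recombination matches the first order term $\sum a_iV_i$ at the
current state with $D+1$ factors. It leaves an error of order $h^2$, which comes from
the commutators $\sum_{i<j}a_ia_j[V_i,V_j]$. Over all the windows this gives an error of
order $h$ with $n\approx D/h$ factors. The commutator term cannot simply be added to the
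list of preserved quantities. For example, in the plane it records enclosed area, and no
polygonal arc has the same endpoints, length and area as a circular arc. We therefore
treat the whole composition at once.

\section{Second Order Thinning}\label{thinning}
The linear structure of a sum is replaced by a triangular structure in the second
derivatives of \eqref{Phi}. It is essential that the identity below includes the case
$i=j$.

\begin{lemma}[\textbf{Second Variation}]\label{variation}
Let $b\in\Delta$. Then $\|\partial_i\Phi_b\|_X\le e^T$ for every $i$, and there are
continuous functions $M_1,\dots,M_\n:\Omega\to\R^{d\times d}$ with
$\|M_j(p)\|\le e^{3T}$ such that
\begin{equation}\label{triangular}
\partial_i\partial_j\Phi_b(p)=M_j(p)\,\partial_i\Phi_b(p)
\qquad\text{whenever } i\le j\text{ and }p\in\Omega .
\end{equation}
Moreover $\|\Phi_b-\Phi_a\|_Z\le2e^{2T}$.
\end{lemma}

\begin{proof}[Proof of Lemma \ref{variation}]
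Let $\Psi$ be any composition of the flows with non-negative durations of total $s$.
Gronwall's inequality, applied to the flow and to its first two variational equations,
gives
\begin{equation}\label{gronwall}
\max_{p\in\Omega}|\Psi(p)-p|\le e^s-1,\qquad
\|(\nabla\Psi)^{\pm1}\|\le e^s,\qquad
\|\nabla^2\Psi\|\le e^{2s}-e^s .
\end{equation}
This proves the last claim.

Fix $j$ and $p$. Let $x$ be the image of $p$ under the first $j$ factors of $\Phi_b$, and
let $\Psi$ be the composition of the remaining factors. Put $t:=b_1+\dots+b_j$ and
$s:=T-t$. Then $|V_j(x)|\le1+|x-p|\le e^t$, and
\[
\partial_j\Phi_b(p)=\nabla\Psi(x)V_j(x)=W_j(\Phi_b(p)),
\qquad\text{where}\quad W_j:=(\nabla\Psi\,V_j)\circ\Psi^{-1}.
\]
Hence $|\partial_j\Phi_b(p)|\le e^T$. The vector field $W_j$ does not depend on
$b_1,\dots,b_j$. Differentiating with respect to $b_i$ for $i\le j$ therefore gives
\eqref{triangular} with $M_j(p):=\nabla W_j(\Phi_b(p))$. By \eqref{gronwall},
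$\|M_j(p)\|\le\big((e^{2s}-e^s)e^t+e^s\big)e^s\le e^{3T}$.
\end{proof}

The next lemma converts directions of small curvature into sparsity. For an integer
$n\ge3$ we always write
\[
k:=\lceil n/2\rceil,\qquad h:=2T/n,\qquad I:=\{i:a_i<h\},\qquad
\pi(b):=\sum_{i\in I}b_i(h-b_i).
\]
We let $K$ be the set of $b\in\Delta$ with $b_i\le h$ for $i\in I$ and $b_i=a_i$ for
$i\notin I$. An index $i$ is \emph{free} for $b\in K$ if $0<b_i<h$. At most $n/2$ entries
of a point of $\Delta$ are as large as $h$. So a point of $K$ with fewer than $k$ free
indices is an $n$-thinning.

\begin{lemma}[\textbf{Variational Thinning}]\label{thin}
Let $n\ge3$, let $\tau>0$, and let $F:\R^\n\to\R$ be of class $C^2$. Suppose that for
every $b\in\Delta$ and every set $S$ of $k$ indices there is a unit vector $\be$,
supported in $S$, with $\sum_i\be_i=0$ and $\partial_\be^2F(b)\le\tau$. Then some
$n$-thinning $b$ satisfies $F(b)\le F(a)+2\tau T^2/n$.
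\end{lemma}

\begin{proof}[Proof of Lemma \ref{thin}]
Let $b$ minimise $J:=F+\tau\pi$ on the compact set $K$. Since $\pi\ge0$ on $K$ and
$\pi(a)\le hT$, we have $F(b)\le J(b)\le J(a)\le F(a)+\tau hT$. Suppose that $b$ has $k$
free indices, and take the corresponding $\be$. Then $b+t\be\in K$ for all small $|t|$,
while $\partial_\be^2J(b)\le\tau-2\tau<0$. This contradicts minimality.
\end{proof}

\section{The Composition GRIM Algorithm}\label{algorithm}
The proof of Lemma \ref{thin} does not need a global minimum. It is enough to decrease
$J$, starting from $a$, until few indices are free.

Let $L$ be a finite subset of the unit ball of $X^\ast$ with
$\Lambda:=\dim\Span(L)\ge1$, and let $n\ge8(\Lambda+1)$. Define
\begin{equation}\label{constants}
\tau_n:=5000\,e^{4T}\min\Big\{1,\frac Dn\Big\},\qquad
\ep_n:=\frac{4\tau_nT^2}{n},\qquad
\eta:=\frac{\ep_n}{2\log(2\#(L))}.
\end{equation}
We measure errors by the smoothed maximum
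\[
\psi(f):=\eta\log\Big(\frac1{\#(L)}\sum_{\sigma\in L}\cosh\frac{\sigma(f)}\eta\Big),
\qquad f\in X .
\]
It satisfies $\psi\ge0=\psi(0)$, its derivative $\nabla\psi(f)$ is an absolutely convex
combination of elements of $L$, and
\begin{equation}\label{psi}
\max_{\sigma\in L}|\sigma(f)|\le\psi(f)+\frac{\ep_n}2,\qquad
0\le\nabla^2\psi(f)[u,u]\le\frac1\eta\max_{\sigma\in L}\sigma(u)^2 .
\end{equation}
The maximal step length $t_0>0$ below is fixed in Section \ref{cost}.

\medskip\noindent\textbf{Composition Recombination Step}

\noindent Start from $b:=a$. While $b$ has at least $k$ free indices, repeat the
following.
\begin{enumerate}[label=(\Alph*)]
\item Choose a set $S$ of $k$ free indices and put $\lambda:=\nabla\psi(\Phi_b-\Phi_a)$.
\item Minimise $\lambda(\partial_\be^2\Phi_b)$ over the unit vectors $\be$ that are
supported in $S$ and satisfy
\begin{equation}\label{kernel}
\sum_i\be_i=0\qquad\text{and}\qquad
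\sigma(\partial_\be\Phi_b)=0\quad\text{for every }\sigma\in L .
\end{equation}
Choose the sign of the minimiser so that $\sum_ib_i\be_i\ge0$.
\item Replace $b$ by $b+t\be$, where $t\le t_0$ is as large as possible subject to
$b+t\be\in K$.
\end{enumerate}
The system \eqref{kernel} is the one used by ordinary recombination. The new feature is
that a symmetric eigenvalue problem selects the kernel vector. Lemma \ref{complexity}
shows that the output matches $L$ to within $\ep_n$, so this step can be used in the
greedy loop of \cite{LM22}.

Suppose that $\Sigma$ is finite and consists of functionals $f\mapsto\ip e{f(p)}$ with
$p\in\Omega$ and $|e|\le1$. A set $L\subset\Sigma$ involves at most $\#(L)$ inputs. After
restricting $\Omega$ to those inputs we have $D\le d\cdot\#(L)$.

\medskip\noindent\textbf{Composition GRIM}
\begin{enumerate}[label=(\Alph*)]
\item Fix $\ep>0$. Put $L:=\varnothing$ and let $b$ be any vertex of $\Delta$.
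\item If $|\sigma(\Phi_b-\Phi_a)|\le\ep$ for all $\sigma\in\Sigma$, return $b$. Otherwise
add to $L$ a functional with the largest error.
\item Recompute $b$ by the \textbf{Composition Recombination Step} for $L$, using the
least $n\ge8(\#(L)+1)$ with $\ep_n\le\ep/2$. Go back to (B).
\end{enumerate}
The stopping argument of \cite{LM22} applies. If $\sigma$ is added when $\sigma'$ is
already in $L$, then $|(\sigma-\sigma')(\Phi_b-\Phi_a)|>\ep/2$. Lemma \ref{variation} then
gives $\|\sigma-\sigma'\|_{Z^\ast}>\ep e^{-2T}/4$. Hence the number of rounds is at most
the packing number $N_{\rm pack}$ of $\Sigma$ in $Z^\ast$ at this scale. The output has
\[
O\Big(N_{\rm pack}+\min\Big\{\ep^{-1},\sqrt{dN_{\rm pack}/\ep}\Big\}\Big)
\]
factors, with a constant that depends only on $T$.

\section{Complexity Cost}\label{cost}
To obtain an explicit step length we assume, for the algorithm only, that the fields are
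$C^3$ with $\|\nabla^3V_i\|\le1$. Differentiating the identity
$\partial_j\Phi_b=W_j\circ\Phi_b$ twice and applying Gronwall's inequality once more, we
obtain a constant $B=B(T)\ge1$ that bounds the $X$-norm of all second and third partial
derivatives of $b\mapsto\Phi_b$ on $\Delta$. We take
\[
t_0:=\min\Big\{\frac{\tau_n}{2Bk^{3/2}},\ \frac{\sqrt{\tau_n\eta}}{Bk}\Big\}.
\]

\begin{lemma}[\textbf{Composition Recombination Cost}]\label{complexity}
The \textbf{Composition Recombination Step} stops after at most
$\n+B^2n^4\max\{32T^2,4\log(2\#(L))\}$ iterations. It returns an $n$-thinning $b$ with
$|\sigma(\Phi_b-\Phi_a)|\le\ep_n$ for every $\sigma\in L$.
\end{lemma}

\begin{proof}[Proof of Lemma \ref{complexity}]
Put $J(b):=\psi(\Phi_b-\Phi_a)+\tau_n\pi(b)$. Then $J\ge0$ on $K$, and
$J(a)\le\tau_nhT=\ep_n/2$. By Lemma \ref{direction}, whose proof is independent of this
section, the chosen direction satisfies $\lambda(\partial_\be^2\Phi_b)\le\tau_n$.

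Let $u:=\Phi_{b+t\be}-\Phi_b$. Since $\sum_i|\be_i|\le\sqrt k$, Taylor's theorem and
\eqref{kernel} give
\[
\lambda(u)\le\tfrac12\tau_nt^2+\tfrac16Bk^{3/2}t^3
\qquad\text{and}\qquad
\max_{\sigma\in L}|\sigma(u)|\le\tfrac12Bkt^2 .
\]
The choice of sign gives $\pi(b+t\be)\le\pi(b)-t^2$. Using \eqref{psi} and $t\le t_0$, we
obtain
\[
J(b+t\be)-J(b)\le-\frac{\tau_nt^2}2+\frac{Bk^{3/2}t^3}6+\frac{B^2k^2t^4}{8\eta}
\le-\frac{\tau_nt^2}4 .
\]
So $J$ never increases, and \eqref{psi} gives the stated accuracy.

An iteration with $t<t_0$ makes some index cease to be free, and that index never moves
again. There are at most $\n$ such iterations. There are at most $4hT/t_0^2$ iterations
with $t=t_0$. The stated bound follows from $k\le n$ and $\tau_n\ge1/n$.
\end{proof}

Each iteration consists of a forward and a backward pass through the current composition,
carrying two derivatives, followed by linear algebra in $k$ variables. For finite
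$\Omega$ the total number of operations is therefore polynomial in $\n$, $n$, $D$ and
$\#(L)$. Here we count the evaluation of one flow with its derivatives, and the solution
of one symmetric eigenvalue problem, as exact operations.

\section{Convergence Analysis}\label{analysis}
We fix some matrix notation in Subsection \ref{notation} and state the theorems in
Subsection \ref{results}. Subsection \ref{lemmata} contains the curvature estimates, and
Subsection \ref{proofs} completes the proofs. Only the $C^2$ assumptions of Section
\ref{framework} are used.

\subsection{Notation and Conventions}\label{notation}
Let $v_1,\dots,v_k$ and $w_1,\dots,w_k$ be vectors in a real Hilbert space. A symmetric
$k\times k$ matrix $H$ is \emph{generated} by $(v,w)$ if
\[
H_{ij}=\ip{v_i}{w_j}\qquad\text{whenever }i\le j .
\]
Projecting the $w_j$ onto the span of the $v_i$ does not change $H$, so we may assume that
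the space has finite dimension. Given an orthonormal basis, we write $v^l\in\R^k$ for the
list of the $l$-th coordinates of $v_1,\dots,v_k$, and we define
\[
\Theta(v,w):=\sum_l\big(|v^l|\,|w^l|\big)^{1/2}.
\]
Concatenating generators adds the generated matrices and adds the values of $\Theta$. By
the spectral theorem, a positive semi-definite matrix $G$ is generated by a pair $(y,y)$
with $\Theta(y,y)=\tr G^{1/2}$.

For a probability measure $\mu$ on $\Omega$, we write $\|\cdot\|_\mu$ and
$\ip\cdot\cdot_\mu$ for the norm and inner product of $L^2(\mu;\R^d)$. If
$\|g\|_\mu\le1$ and $b\in\Delta$, then Lemma \ref{variation} shows that every principal
submatrix of $\big(\ip g{\partial_i\partial_j\Phi_b}_\mu\big)_{i,j}$ is generated by
\begin{equation}\label{generators}
v_i=\partial_i\Phi_b\quad\text{and}\quad w_j=M_j^\top g,
\qquad\text{with}\quad\|v_i\|_\mu\le e^T\quad\text{and}\quad\|w_j\|_\mu\le e^{3T}.
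\end{equation}

\subsection{Main Theoretical Results}\label{results}
Our first theorem is the analogue for compositions of Carath\'eodory's theorem.

\begin{theorem}[\textbf{Composition Recombination}]\label{thmA}
Let $\Sigma$ be a subset of the unit ball of $X^\ast$ whose span has finite dimension
$\Lambda\ge1$. For every $n\ge8(\Lambda+1)$ there is an $n$-thinning $b$ of $a$ such that
\[
\sup_{\sigma\in\Sigma}|\sigma(\Phi_b-\Phi_a)|\le\ep_n
=2\cdot10^4\,T^2e^{4T}\min\Big\{\frac1n,\frac D{n^2}\Big\}.
\]
\end{theorem}

The second theorem approximates the whole map, with no restriction on the dimension. Let
$\mu$ be a probability measure on $\Omega$, let $\al\ge1/2$ and let $\Gamma>0$. We say
that the \emph{width condition} $(\al,\Gamma)$ holds if, for every $b\in\Delta$ and every
integer $m\ge1$, the functions $\partial_1\Phi_b,\dots,\partial_\n\Phi_b$ all lie within
distance $\Gamma m^{1/2-\al}$ of some subspace of $L^2(\mu;\R^d)$ of dimension at most
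$m$. The subspace may depend on $b$. The condition $(1/2,e^T)$ always holds. Define
\[
\rho(\al):=\al\quad\text{for }\al\le1,\qquad\qquad
\rho(\al):=2-1/\al\quad\text{for }\al\ge1 .
\]

\begin{theorem}[\textbf{Rate Transfer}]\label{thmB}
Assume the width condition $(\al,\Gamma)$. For every $n\ge3$ there is an $n$-thinning $b$
of $a$ such that
\[
\|\Phi_b-\Phi_a\|_\mu\le C\,n^{-\rho(\al)},
\]
where $C$ depends only on $\al$, $\Gamma$ and $T$.
\end{theorem}

\begin{theorem}[\textbf{Optimality}]\label{thmC}
Let $n\ge1$. In each case below there is an instance with $\Omega=\{0\}$, $T=1$ and
affine vector fields, such that the stated inequality holds for every $b\in\R^\n$ with at
most $n$ non-zero entries.
\begin{enumerate}[label=(\Roman*)]
\item For any prescribed $D=d\ge2$, one coordinate functional $\sigma$ satisfies
\[
|\sigma(\Phi_b-\Phi_a)|\ge\frac1{800}\min\Big\{\frac1n,\frac D{n^2}\Big\}.
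\]
\item For any prescribed $\al\ge1/2$, the width condition $(\al,3^{\al+1})$ holds and
$|\Phi_b(0)-\Phi_a(0)|\ge10^{-3}n^{-\rho(\al)}$.
\end{enumerate}
\end{theorem}

\begin{remark}
Some condition of the form $n\ge c\Lambda$ is needed in Theorem \ref{thmA} even for sums.
An average of $2n$ orthonormal vectors is at distance at least $1/(2\sqrt n)$ from every
combination of $n$ of them.
\end{remark}

\begin{remark}
For sums the second derivatives of $\Phi_b$ vanish, and the first case in the proof of
Theorem \ref{thmB} gives the rate $n^{-\al}$ for \emph{every} $\al$. Since $2-1/\al<\al$
for $\al>1$, the value $\al=1$ is the exact point at which compositions become harder to
thin than sums.
\end{remark}

\subsection{Supplementary Lemmata}\label{lemmata}
We first bound the large eigenvalues of a generated matrix. The argument is the classical
one for the weak type of the conjugate function, and we include it for completeness.

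\begin{lemma}[\textbf{Triangular Truncation}]\label{weak}
Let $H$ be generated by $(v,w)$, where $|v_i||w_j|\le\kappa$ for all $i,j$. For every
$t>0$, at most $12\kappa k/t$ eigenvalues of $H$ lie in $[t,\infty)$. The same is true of
$(-\infty,-t]$.
\end{lemma}

\begin{proof}[Proof of Lemma \ref{weak}]
By rescaling we may assume that $\kappa=1$ and $|v_i|,|w_j|\le1$. Put
$\zeta_j:=v_j+\mathrm iw_j$ and $G_{ij}:=\zeta_i^\ast\zeta_j$. Then $G$ is positive
semi-definite and $\tr G\le2k$. Let $A$ be the upper triangular matrix with
$A_{jj}=G_{jj}$ and $A_{ij}=2G_{ij}$ for $i<j$, so that $A+A^\ast=2G$.

For $\be\in\R^k$ put $\bar v:=\sum\be_iv_i$ and $\bar w:=\sum\be_iw_i$. Expanding gives
\[
\re\be^\top A\be=|\bar v|^2+|\bar w|^2
\qquad\text{and}\qquad
\be^\top H\be=\ip{\bar v}{\bar w}+\tfrac12\im\be^\top A\be .
\]
Therefore $|\be^\top H\be|\le|\be||A\be|/\sqrt2$. If $q$ eigenvalues lie in one of the two
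intervals, there is consequently a $q$-dimensional subspace $E\subset\R^k$ on which
$|A\be|\ge s|\be|$, where $s:=\sqrt2\,t$.

The matrix $Y:=A(s+A)^{-1}$ is triangular with diagonal entries $G_{jj}/(s+G_{jj})$, so
$\tr Y\le2k/s$. For $y=(s+A)x$ we have
$\re y^\ast Yy=s\,x^\ast Gx+|Ax|^2\ge|Yy|^2$. Hence $\tr Y^\ast Y\le2k/s$. On the other
hand, $|Yy|\ge|y|/2$ on the real subspace $(s+A)E$ of $\mathbb C^k$. As a real linear map,
$Y$ has squared Hilbert--Schmidt norm $2\tr Y^\ast Y$. Thus $q/4\le4k/s$, which gives
$q\le8\sqrt2\,k/t\le12k/t$.
\end{proof}

Lemma \ref{weak} allows most eigenvalues to be of order one. The next lemma shows that
this cannot happen if they all have the same sign and the generators have low dimension.

\begin{lemma}[\textbf{Riccati Estimate}]\label{riccati}
Let $P$ be generated by $(f,g)$, and suppose that every eigenvalue of $P$ is at least
$\tau>0$. Then $k\sqrt\tau\le2\Theta(f,g)$.
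\end{lemma}

\begin{proof}[Proof of Lemma \ref{riccati}]
Discard the coordinates $l$ for which $f^l=0$ or $g^l=0$. Multiplying $f^l$ and dividing
$g^l$ by the same positive number changes neither $P$ nor $\Theta$, so we may assume that
$|f^l|=|g^l|$. The vectors $z_j:=f_j+g_j$ then satisfy $\sum_l|z^l|\le2\Theta(f,g)$.

We perform Gaussian elimination on $P$. Put $\Pi_0:=0$, and for $j=1,\dots,k$ put
\[
e_j:=f_j-\Pi_{j-1}g_j,\qquad p_j:=\ip{e_j}{g_j},\qquad
\Pi_j:=\Pi_{j-1}+e_je_j^\top/p_j .
\]
By induction, the Schur complement left after eliminating the first $j-1$ variables has
entries $\ip{f_i-\Pi_{j-1}g_i}{g_{i'}}$ for $j\le i\le i'$. Indeed, the first row of this
matrix is $(\ip{e_j}{g_i})_{i\ge j}$, so the next elimination subtracts
$\ip{e_j}{g_i}\ip{e_j}{g_{i'}}/p_j$ from the $(i,i')$ entry. Thus $p_j$ is the $j$-th
pivot. It equals the minimum of $x^\top Px$ over the vectors with $x_j=1$ and $x_i=0$ for
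$i>j$, and so $p_j\ge\tau$.

The matrices $R_j:=(1+\Pi_j)^{-1}$ are positive definite and decrease from the identity.
Hence each $U_j:=R_{j-1}-R_j$ is positive semi-definite, and $\sum_j(U_j)_{ll}\le1$ for
every $l$. Since $\Pi_jg_j=f_j$, we have
\[
z_j=(1+\Pi_j)g_j=(1+\Pi_{j-1})g_j+e_j .
\]
It follows that $R_jz_j=g_j$ and $R_{j-1}z_j=g_j+R_{j-1}e_j$. Therefore
\[
z_j^\top U_jz_j=z_j^\top R_{j-1}e_j=p_j+e_j^\top R_{j-1}e_j\ge\tau .
\]
The triangle inequality for the seminorm $z\mapsto(z^\top U_jz)^{1/2}$ now gives
$\sqrt\tau\le\sum_l|z_{j,l}|\,(U_j)_{ll}^{1/2}$. We sum over $j$ and apply the
Cauchy--Schwarz inequality for each $l$. This yields $k\sqrt\tau\le\sum_l|z^l|$.
\end{proof}

Linear constraints can hide a few large negative eigenvalues. We correct for them by
combining the two previous lemmata.

\begin{lemma}[\textbf{Flat Directions}]\label{flat}
Let $H$ be generated by $(v,w)$, where $|v_i||w_j|\le\kappa$ for all $i,j$. Let
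$1\le r\le k/4$ be an integer, and let $E\subset\R^k$ be a subspace of codimension at most
$r$.
\begin{enumerate}[label=(\Roman*)]
\item Some unit vector $\be\in E$ satisfies $\be^\top H\be\le16\kappa$.
\item For every positive semi-definite matrix $G$, some unit vector $\be\in E$ satisfies
\[
\be^\top(H+G)\be\le
\frac{16}{k^2}\Big(\Theta(v,w)+\tr G^{1/2}+7\sqrt{\kappa kr}\Big)^2 .
\]
\end{enumerate}
\end{lemma}

\begin{proof}[Proof of Lemma \ref{flat}]
Take $G=0$ in case (I). Let $\omega_1\le\dots\le\omega_k$ be the eigenvalues of $H+G$,
with orthonormal eigenvectors $u_1,\dots,u_k$. The span of $u_1,\dots,u_{r+1}$ meets $E$
non-trivially. It therefore suffices to bound $\tau:=\omega_{r+1}$, and we may assume that
$\tau>0$.

In case (I), Lemma \ref{weak} gives $k-r\le12\kappa k/\tau$, so $\tau\le16\kappa$.

In case (II), adding $G$ does not decrease any eigenvalue of $H$, so Lemma \ref{weak} gives
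$-\omega_l\le12\kappa k/l$. Put $G':=\sum_{l\le r}(\tau-\omega_l)u_lu_l^\top$. Then
\[
\tr(G')^{1/2}\le r\sqrt\tau+\sum_{l\le r}\sqrt{12\kappa k/l}
\le\tfrac14k\sqrt\tau+7\sqrt{\kappa kr}.
\]
Every eigenvalue of $P:=H+G+G'$ is at least $\tau$. We concatenate generators of the three
summands and apply Lemma \ref{riccati}, which gives
\[
k\sqrt\tau\le2\Theta(v,w)+2\tr G^{1/2}+\tfrac12k\sqrt\tau+14\sqrt{\kappa kr}.
\]
Rearranging proves (II).
\end{proof}

\begin{lemma}[\textbf{Recombination Direction}]\label{direction}
Let $L\subset X^\ast$ span a space of dimension $\Lambda\ge1$, and let $n\ge8(\Lambda+1)$.
Let $b\in\Delta$, let $\|\lambda\|_{X^\ast}\le1$, and let $S$ be a set of
$k=\lceil n/2\rceil$ indices. Then some unit vector $\be$ supported in $S$ satisfies
\eqref{kernel} and $\lambda(\partial_\be^2\Phi_b)\le\tau_n$.
\end{lemma}

\begin{proof}[Proof of Lemma \ref{direction}]
By the Riesz representation theorem, $\lambda=\ip g\cdot_\mu$ for a probability measure
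$\mu$ on $\Omega$ and a function $g$ with $|g|\le1$. By \eqref{generators}, the matrix
$H:=(\lambda(\partial_i\partial_j\Phi_b))_{i,j\in S}$ has generators that lie in a space of
dimension at most $D$ and satisfy $|v_i||w_j|\le\kappa:=e^{4T}$. The system \eqref{kernel}
defines a subspace of codimension at most $r:=\Lambda+1\le k/4$.

If $D\ge n$, the claim follows from Lemma \ref{flat} (I). If $D<n$, two applications of
the Cauchy--Schwarz inequality give $\Theta(v,w)\le\sqrt{\kappa kD}$. Since $r\le2D$, Lemma
\ref{flat} (II) with $G=0$ gives
\[
\be^\top H\be\le\frac{16\kappa(\sqrt D+7\sqrt r)^2}k
\le\frac{800\kappa(D+r)}k\le\frac{4800\kappa D}n\le\tau_n .\qedhere
\]
\end{proof}

\subsection{Proofs of Main Theoretical Results}\label{proofs}
\begin{proof}[Proof of Theorem \ref{thmA}]
Let $L\subset\Sigma$ be a finite set with the same span as $\Sigma$. Put
$F(b):=\psi(\Phi_b-\Phi_a)$, with $\psi$ as in Section \ref{algorithm}. If $\be$ satisfies
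\eqref{kernel}, then the chain rule and \eqref{psi} give
$\partial_\be^2F(b)=\lambda(\partial_\be^2\Phi_b)$, where $\lambda=\nabla\psi(\Phi_b-\Phi_a)$
has norm at most one. By Lemma \ref{direction}, we may apply Lemma \ref{thin} with
$\tau=\tau_n$. This gives an $n$-thinning with $F(b)\le\ep_n/2$. By \eqref{psi}, its error
on $L$ is at most $\ep_n$.

The set of $n$-thinnings is compact, and each $\sigma\in\Sigma$ imposes a closed condition
on it. We have shown that any finitely many of these conditions can be met, so all of them
can be met.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thmB}]
In this proof, $\lesssim$ hides constants that depend only on $\al$, $\Gamma$ and $T$. An
$n$-thinning always exists, by Lemma \ref{thin} with $F=0$, and its error is at most
$2e^{2T}$. So we may assume that $n$ is large. For $\eta>0$ to be chosen, put
\[
F(b):=\big(\|\Phi_b-\Phi_a\|_\mu^2+\eta^2\big)^{1/2}.
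\]
Fix $b\in\Delta$ and a set $S$ of $k$ indices. Let $g:=(\Phi_b-\Phi_a)/F(b)$, and let $H$
be the matrix on $S$ generated by \eqref{generators}. For $\be$ supported in $S$,
\begin{equation}\label{hessF}
\partial_\be^2F(b)\le\be^\top H\be+\eta^{-1}\Big\|\sum_i\be_iv_i\Big\|_\mu^2 .
\end{equation}

By the singular value decomposition, the span of the $v_i$ has an orthonormal basis in
which the vectors $v^l\in\R^k$ are orthogonal, with $|v^l|=\sqrt k\,s_l$ and
$s_1\ge s_2\ge\cdots$. There are at most $k$ of them, and we set $v^l=0$ for all larger
$l$. The width condition gives $\sum_{l>j}s_l^2\le\Gamma^2j^{1-2\al}$, and so
$s_{2j}\le\Gamma j^{-\al}$. Since also $s_1\le e^T$, we have $s_l\lesssim l^{-\al}$.

For an integer $m$ with $m+1\le k/4$, define
\[
E:=\Big\{\be\in\R^k:\sum_i\be_i=0\text{ and }\be\perp v^1,\dots,v^m\Big\},
\qquad G:=\eta^{-1}\sum_{l>m}v^l(v^l)^\top .
\]
On $E$, the right hand side of \eqref{hessF} equals $\be^\top(H+G)\be$.

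\emph{Case $\al\le1$.} Take $m:=\lfloor n/16\rfloor$ and $\eta:=n^{-\al}$. Then
$\|G\|=ks_{m+1}^2/\eta\lesssim n^{1-\al}$. Lemma \ref{flat} (I) gives a unit vector
$\be\in E$ with $\partial_\be^2F(b)\lesssim1+n^{1-\al}$. By Lemma \ref{thin}, some
$n$-thinning satisfies $F(b)\lesssim\eta+n^{-1}+n^{-\al}\lesssim n^{-\al}$.

\emph{Case $\al>1$.} Take $m:=\lceil n^{1/\al}\rceil$ and $\eta:=m/n^2$. Since
$m^\al\ge n$,
\[
\tr G^{1/2}=\sqrt{k/\eta}\sum_{l>m}s_l\lesssim\sqrt k\,n\,m^{1/2-\al}\le\sqrt{km}.
\]
Because $\al+1/\al\ge2$, we have $l^{-2\al/3}\le k^{2/(3\al)}l^{-4/3}$ for $l\le k$. Also
$\sum_l|w^l|^2\le ke^{6T}$. H\"older's inequality therefore gives
\[
\Theta(v,w)\le\Big(\sum_l|v^l|^{2/3}\Big)^{3/4}\Big(\sum_l|w^l|^2\Big)^{1/4}
\lesssim\sqrt k\;k^{1/(2\al)}\le\sqrt{km}.
\]
Lemma \ref{flat} (II), with $r=m+1$, gives a unit vector $\be\in E$ with
$\partial_\be^2F(b)\lesssim m/n$. By Lemma \ref{thin}, some $n$-thinning satisfies
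$F(b)\lesssim m/n^2\lesssim n^{-(2-1/\al)}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thmC}]
Let $1\le m\le n$ and $q:=10n$. Index the factors, in lexicographic order, by the pairs
$(l,j)$ with $1\le l\le m$ and $1\le j\le q$. Put $a_{l,j}:=1/(mq)$ and $s_j:=j/q$. Given
$b$ and real numbers $\xi_0,\dots,\xi_{m-1}$, define
\[
F_l(s):=\sum_{j:\,s_j\le s}b_{l,j},\qquad
Q(b,\xi):=\sum_{l=1}^m\int_0^1\Big(\xi_{l-1}+F_l(s)-\frac sm\Big)^2ds .
\]
If $b$ has at most $n$ non-zero entries, then the step functions $F_l$ have at most $n+m$
intervals of constancy between them, of total length $m$. An interval of length $\ell$
contributes at least $\ell^3/(12m^2)$ to $Q$. By convexity,
$Q(b,\xi)\ge m/(12(n+m)^2)\ge m/(48n^2)$. Since $Q(a,0)\le1/(mq^2)$, we conclude that
\begin{equation}\label{gap}
Q(b,\xi)-Q(a,0)\ge\frac m{100n^2}.
\end{equation}

\emph{Proof of (I).} Let $m:=\min\{d-1,n\}$. We use coordinates $x_1,\dots,x_m,z$, and
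leave any further coordinates fixed. Let $V_{l,j}$ be the field whose only non-zero
components are
\[
\dot x_l=\tfrac12,\qquad\dot z=(1-s_j)x_l-\frac{1-s_j^2}{4m}.
\]
Then $\|V_{l,j}\|_Z\le1$. Starting from the origin, the factor $(l,j)$ increases $4z$ by
\[
(1-s_j)\big(F_l(s_j)^2-F_l(s_{j-1})^2\big)-b_{l,j}(1-s_j^2)/m .
\]
The sum of these increments over $j$ is $\int_0^1(F_l(s)^2-2sF_l(s)/m)\,ds$. The final value
of $4z$ is therefore $Q(b,0)-1/(3m)$. By \eqref{gap}, the error in $z$ is at least
$m/(400n^2)$. Since $m\ge\frac12\min\{d,n\}$, this proves (I).

\emph{Proof of (II) for $\al\le1$.} Here we use instead $2n$ constant, mutually orthogonal
fields of length $(2n)^{1/2-\al}$, with equal weights. The width condition is immediate.
At least $n$ fields are omitted, so the error is at least $2^{-1/2-\al}n^{-\al}$.

\emph{Proof of (II) for $\al>1$.} Let $m:=\lfloor n^{1/\al}\rfloor$ and
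$\gamma:=m^{1/2-\al}$. We use coordinates $x,z,u_1,\dots,u_m$, and define $V_{l,j}$ by
\[
\dot x=\tfrac12,\qquad\dot z=(1-s_j)x-\frac{c_{l,j}}4,\qquad
\dot u_i=\frac\gamma2\,\mathbf 1_{\{i\ge l\}},\qquad\text{where}\quad
c_{l,j}:=\frac{m-l}m+\frac2m\int_{s_j}^1(l-1+s)\,ds .
\]
Since $0\le c_{l,j}\le2$ and $m\gamma^2\le1$, we have $\|V_{l,j}\|_Z\le1$.

The $u$-component of $\partial_{(l,j)}\Phi_b(0)$ is
$\frac\gamma2(\mathbf 1_{\{i\ge l\}})_i$. For $1\le r\le m$, split $\{1,\dots,m\}$ into $r$
intervals of length at most $\lceil m/r\rceil$. Their indicators, together with the $x$
and $z$ axes, span a space of dimension $r+2$. This space lies within
$\frac\gamma2\sqrt{m/r}\le\frac12r^{1/2-\al}$ of every $\partial_{(l,j)}\Phi_b(0)$, and for
$r=m$ it is the whole space. Together with $|\partial_{(l,j)}\Phi_b(0)|\le e$ on $\Delta$,
this gives the width condition $(\al,3^{\al+1})$.

Put $X_l:=F_1(1)+\dots+F_l(1)$ and $\xi_l:=X_l-l/m$, with $X_0=\xi_0=0$. All the $\xi_l$
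vanish when $b=a$. Summing increments as before, the final value of $z$ satisfies
\[
4z=\sum_l\int_0^1\big((X_{l-1}+F_l(s))^2-X_{l-1}^2\big)\,ds-\sum_{l,j}c_{l,j}b_{l,j}
=Q(b,\xi)-\sum_{l=1}^m\xi_{l-1}^2+\text{const}.
\]
For the second equality, expand the squares and compare the coefficients of $b_{l,j}$; the
constant does not depend on $b$. The final value of $u_l$ is $\gamma X_l/2$.

Let $\ep:=|\Phi_b(0)-\Phi_a(0)|$. The $u$-coordinates give
$\sum_l\xi_l^2\le4\ep^2/\gamma^2\le4\ep^2n^2/m$. The $z$-coordinate and \eqref{gap} then give
\[
4\ep\ge\frac m{100n^2}-\frac{4\ep^2n^2}m .
\]
This forces $\ep\ge m/(500n^2)\ge10^{-3}n^{-(2-1/\al)}$.
\end{proof}

\section{Examples}\label{examples}
Our first example is a control system $\dot x=f(x,u)$ in $\R^d$, started at $x_0$. Suppose
that $u$ takes values in a compact metric space $U$, that $f$ is continuous, and that
$\|f(\cdot,u)\|_Z\le1$ for $\Omega=\{x_0\}$. Let $\mathcal R$ be the closure of the set of
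states reachable at time $T$. Let $\mathcal R_n$ be the set of states reachable at time $T$
by controls with at most $n$ constant pieces. Endpoints of piecewise constant controls are
dense in $\mathcal R$, and each has the form $\Phi_a(x_0)$. Theorem \ref{thmA} does not
depend on $\n$, so it gives the Hausdorff estimate
\[
\operatorname{dist}_H(\mathcal R,\mathcal R_n)\le2\cdot10^4\,T^2e^{4T}\frac d{n^2}
\qquad\text{for }n\ge8(d+1).
\]
For a control-affine system with a compact convex control set, we may take $U$ to be the
closure of the set of extreme points, since this does not change $\mathcal R$. The estimate
is then a quantitative bang-bang theorem.

Both the exponent and the smoothness assumption are sharp here. Consider the classical
system $\dot x=\pm1$, $\dot z=|x|^{1+\theta}$, with $0<\theta\le1$, started at the origin
and suitably cut off and rescaled. The origin belongs to $\mathcal R$. A piece of duration
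$t$ adds at least a constant times $t^{2+\theta}$ to $z$. So $\mathcal R_n$ stays at a
distance of order at least $n^{-1-\theta}$ from the origin.

Our second example is the signature of a stream. Take the state space to be a truncated
tensor algebra with its Euclidean norm, take $\Omega=\{1\}$, and let $V_i(x):=x\otimes e_i$
for arbitrary unit vectors $e_i$. Then $\Phi_a(1)$ is the truncated signature of the
piecewise linear path with increments $a_1e_1,\dots,a_\n e_\n$. Theorem \ref{thmA} selects
$n$ of the increments and rescales them by positive factors, without changing the length of
the path. The new path matches $\Lambda$ given unit linear functionals of the signature to
order $1/n$ once $n\ge8(\Lambda+1)$, whatever the dimension and the truncation level. It
matches the entire truncated signature to order $D/n^2$ once $n\ge8(D+1)$. In
\cite{LM22}, GRIM is used to reduce the number of signature features that a model reads.
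The present result reduces the length of the stream itself.

Our final example is a residual network with layers $x\mapsto x+V_i(x)/\n$. A residual step
$x+tV(x)$ differs from the flow by $O(t^2)$, and a midpoint step $x+tV(x+\frac t2V(x))$
differs from it by $O(t^3)$. By \eqref{gronwall} these errors add up, with a bounded factor,
along the composition. For $n\le\n$, the weights of an $n$-thinning are at most $2/n$.
Theorem \ref{thmA} therefore has two consequences for any $\Lambda$ measurements and any
$n$ with $8(\Lambda+1)\le n\le\n$.
\begin{itemize}
\item Some $n$ of the layers, re-weighted, match the measurements with error $O(1/n)$. The
constant is independent of the width and the depth of the network.
\item If the retained layers are applied as midpoint steps, the error is $O(D/n^2+1/\n)$.
\end{itemize}
The second order rate fails for plain residual steps, as $V_i(x)=x$ and the inequality
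$\prod_i(1+b_i)\le(1+1/n)^n$ show.

Theorem \ref{thmB} covers a continuum of inputs. Suppose that $\Omega=[0,1]^d$ and that the
derivatives of the fields up to order $s+1$ are uniformly bounded. The functions
$\partial_i\Phi_b$ are then bounded in $C^s(\Omega)$, and piecewise polynomial approximation
gives the width condition with $\al=\fr12+s/d$ for every $\mu$. A neural differential
equation with piecewise constant fields of this kind can thus be thinned to $n$ flows with
mean square error $O(n^{-\rho(1/2+s/d)})$. This improves on the Monte Carlo rate for every
$s\ge1$, and the exponent tends to $2$ as $s\to\infty$.

\end{document}
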